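# The Distance from a Premonotone Operator to the Monotone Operators

Claude

*Autonomous unpublished manuscript*

A premonotone operator satisfies the monotonicity inequality up to an error $\sigma(x)\|x-y\|$. We determine how far such an operator can be from a maximal monotone one. In any Hilbert space, if $\sigma$ is a constant $\varepsilon$, a single maximal monotone graph passes within $\frac32\varepsilon^{2/3}\|x\|^{1/3}$ of every point $(x,u)$ of the operator. Up to the numerical factor, this is optimal in every dimension greater than one. For operators from a cube of $\mathbb R^n$, $n\ge2$, into the unit ball, with $\|\sigma\|_{L^q}\le\varepsilon\le1$ and $2\le q\le\infty$, the largest possible $L^p$ distance, $1\le p\le\infty$, has exact order $\varepsilon^\theta$, where $\theta=\min\{2/3,\,2/(1+p+2p/q)\}$. We also obtain sharp results on bounded domains for error terms whose growth lies between constant and quadratic, and in the spaces $\ell^s$, $2\le s<\infty$.

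*Keywords:* Premonotone operators, maximal monotone operators, enlargements, stability.

*2020 Mathematics Subject Classification:* 47H05, 47H14, 39B82.

## 1. Introduction

Let $H$ be a real Hilbert space with closed unit ball $B$. We identify an operator $T:H\to\mathcal P(H)$ with its graph, which is always assumed nonempty. The operator is *monotone* if $\langle u-v,x-y\rangle\ge0$ for any two of its points $(x,u)$, $(y,v)$, and *maximal monotone* if, in addition, it has no proper monotone extension. By Minty's Theorem [14], a monotone operator $M$ is maximal exactly when $M+I$ is onto.

The monotonicity inequality has been relaxed by allowing an error which is constant [18], linear in $\|x-y\|$ [12], or quadratic in $\|x-y\|$ (hypomonotonicity, see [10]). Our main subject is the following version of the linear error, due to Iusem, Kassay and Sosa [9]. Given $\sigma:H\to\mathbb R_+$, the operator $T$ is *$\sigma$-premonotone* if

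$$\langle u-v,x-y\rangle\ge-\min\{\sigma(x),\sigma(y)\}\,\|x-y\|\qquad\forall\,(x,u),(y,v)\in T.\tag{1}$$

When $\sigma$ is a constant $\varepsilon$, we say that $T$ is *$\varepsilon$-premonotone*.

Iusem and Sosa [11] conjectured that every maximal premonotone operator in $\mathbb R^n$ contains a maximal monotone one. The case $n=1$ is treated by Alizadeh, Iusem and Sosa in [2], and a related decomposition of approximately convex functions of one variable is due to Páles [15].

The conjecture would exhibit premonotone operators as perturbations of monotone ones. Put

$$\operatorname{dist}((x,u),M)=\inf_{(y,m)\in M}\max\{\|x-y\|,\|u-m\|\}.$$

Suppose that $T$ satisfies (1) and contains a maximal monotone $M$. Given $(x,u)\in T$, choose $(y,m)\in M$ with $y+m=x+u$. Then (1) gives

$$\operatorname{dist}((x,u),M)\le\sigma(x).\tag{2}$$

The question behind the conjecture is therefore whether a premonotone operator must be close to a maximal monotone one, and how close. In this paper we answer it with matching upper and lower bounds. We know of no earlier upper bound in dimension greater than one.

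In Section 2 we show that the conjecture holds in every Hilbert space if the error in (1) is replaced by $w(x)+w(y)$ with $w\ge0$. This describes premonotone operators in terms of enlargements of maximal monotone ones.

In Section 3 we prove our first main result. For every $\varepsilon$-premonotone $T$ there is a maximal monotone $M$ such that

$$\operatorname{dist}((x,u),M)\le\tfrac32\,\varepsilon^{2/3}\|x\|^{1/3}\qquad\forall\,(x,u)\in T.\tag{3}$$

No assumption is made on the dimension, the domain, the range or the regularity of $T$, and there is a version for arbitrary $\sigma$. Up to the factor $\frac32$, the bound is optimal as soon as $\dim H\ge2$. In these dimensions, therefore, the conjecture fails and (3) is the correct replacement for (2).

Sections 4 and 5 contain the second main result, which compares the values of $T$ and $M$ at the same point. Consider operators from $[-1,1]^n$, $n\ge2$, into $B$, with $\|\sigma\|_{L^q}\le\varepsilon\le1$. For $1\le p\le\infty$ and $2\le q\le\infty$, their largest $L^p$ distance to the maximal monotone operators has exact order

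$$\varepsilon^\theta,\qquad \theta=\min\Big\{\frac23,\ \frac{2}{1+p+2p/q}\Big\},\tag{4}$$

where $\theta=0$ if $p=\infty$. There is no logarithmic loss where the two regimes meet.

In Section 6 we solve the $L^p$ problem, $p<\infty$, for a class of error functions containing the constant, linear and quadratic ones. We also show that on the unit ball of $\ell^s$, $2\le s<\infty$, the exponent $2/3$ in (3) becomes $s/(2s-1)$.

## 2. Premonotone operators and enlargements

In this section we construct the monotone operators used in all our upper bounds. We need three classical results.

**(A)** (Minty [14]; see also [4].) The maximal monotone operators in $H$ are exactly the sets $\{(\frac12(z+Nz),\frac12(z-Nz)):z\in H\}$ with $N:H\to H$ nonexpansive.

**(B)** (Kirszbraun–Valentine [17].) A nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.

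**(C)** (Rockafellar [16]; see also [4].) The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other. A maximal monotone operator with bounded range has domain $H$.

For a maximal monotone $M$ and $\eta\ge0$, the *enlargement* of Burachik, Iusem and Svaiter [5] is

$$M^\eta(x)=\{u\in H:\ \langle u-m,x-y\rangle\ge-\eta\ \ \forall\,(y,m)\in M\}.$$

**Theorem 2.1.** *Let $T$ be an operator in $H$, and let $w$ be a nonnegative real function on its domain such that*

$$\langle u-v,x-y\rangle\ge-w(x)-w(y)\qquad\forall\,(x,u),(y,v)\in T.\tag{5}$$

*Then there is a maximal monotone $M$ with $u\in M^{w(x)}(x)$ for all $(x,u)\in T$. If $\|u\|<K$ for all $(x,u)\in T$, then $M$ can be chosen with domain $H$ and range in $KB$.*

The proof uses the familiar device of absorbing an additive error in extra orthogonal coordinates. The first assertion can also be deduced from a theorem of Martínez-Legaz and Svaiter [13], as we explain in Section 6.

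*Proof.* Let $(e_g)_{g\in T}$ be the canonical basis of $\ell^2(T)$. For $g=(x,u)\in T$, put

$$a_g=\big(x+u,\,2\sqrt{w(x)}\,e_g\big)\in H\oplus\ell^2(T).$$

If $h=(y,v)$ is a different point of $T$, then (5) gives

$$\|(x-u)-(y-v)\|^2=\|(x+u)-(y+v)\|^2-4\langle u-v,x-y\rangle\le\|a_g-a_h\|^2.$$

So $a_g\mapsto x-u$ is well defined and nonexpansive. By (B), it extends to a nonexpansive $F:H\oplus\ell^2(T)\to H$. Let $M$ correspond through (A) to $N=F(\cdot,0)$. For $(y,m)\in M$ we have $F(y+m,0)=y-m$, and therefore

$$\|(x-u)-(y-m)\|^2\le\|(x+u)-(y+m)\|^2+4w(x).$$

This says that $\langle u-m,x-y\rangle\ge-w(x)$.

For the last assertion, fix $(x,u)\in T$. For each $\lambda>0$, Minty's Theorem gives $(y,m)\in M$ with $m+\lambda y=u+\lambda x$, and then $\|u-m\|^2\le\lambda w(x)$. Hence the range of $M$ meets the interior of $KB$.

Let $\mathcal N$ be the normal cone operator of $KB$. By (C), the operator $\widetilde M=(M^{-1}+\mathcal N)^{-1}$ is maximal monotone, with range in $KB$ and domain $H$. Its points have the form $(y+\nu,m)$ with $(y,m)\in M$ and $\nu\in\mathcal N(m)$. For every $(x,u)\in T$ we have $\langle u-m,\nu\rangle\le0$, so that

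$$\langle u-m,x-y-\nu\rangle\ge\langle u-m,x-y\rangle\ge-w(x).$$

Thus $\widetilde M$ can replace $M$. $\square$

**Corollary 2.2.** *Let $w:H\to\mathbb R_+$. An operator which is maximal among those satisfying (5) contains a maximal monotone operator.*

*Proof.* With $M$ as in Theorem 2.1, the union $T\cup M$ satisfies (5). $\square$

For constant $\sigma$, the next corollary characterizes $\sigma$-premonotonicity up to a factor $\sqrt2$.

**Corollary 2.3.** *If $T$ is $\sigma$-premonotone and $\delta>0$, then $T+\delta I$ satisfies (5) with $w=\sigma^2/(8\delta)$. Hence there is a maximal monotone $M_\delta$ with*

$$T(x)+\delta x\subset M_\delta^{\,\sigma(x)^2/(8\delta)}(x)\qquad\forall\,x\in H.\tag{6}$$

*Conversely, if $\sigma$ is a constant $\varepsilon$ and such an $M_\delta$ exists for every $\delta>0$, then $T$ is $\sqrt2\,\varepsilon$-premonotone.*

*Proof.* With $d=\|x-y\|$ and $a=\min\{\sigma(x),\sigma(y)\}$, we have

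$$\delta d^2-ad\ge-\frac{a^2}{4\delta}\ge-\frac{\sigma(x)^2+\sigma(y)^2}{8\delta}.$$

This proves the first part.

For the converse we recall a known property of enlargements (cf. [6]). Let $u\in M^\eta(x)$ and $v\in M^\eta(y)$, and let $(\bar x,\bar u)$ be the midpoint of $(x,u)$ and $(y,v)$. Choose $(z,m)\in M$ with $z+m=\bar x+\bar u$. Averaging the two defining inequalities at $(z,m)$ gives

$$-\|\bar x-z\|^2+\tfrac14\langle u-v,x-y\rangle\ge-\eta,$$

so that $\langle u-v,x-y\rangle\ge-4\eta$. Hence (6) yields $\langle u-v,x-y\rangle\ge-\delta d^2-\varepsilon^2/(2\delta)$ for points of $T$. It remains to optimize over $\delta$. $\square$

## 3. Distance between the graphs

In (6), the term $\delta x$ moves the graph by $\delta\|x\|$, while the enlargement has thickness of order $\sigma/\sqrt\delta$. To balance these two errors at all points simultaneously, we let $\delta$ depend on $\|x\|$.

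**Theorem 3.1.** *Let $T$ be a $\sigma$-premonotone operator in $H$ and let $\varepsilon>0$. There is a maximal monotone $M$ such that, for all $(x,u)\in T$,*

$$\operatorname{dist}((x,u),M)\le\|x-(I+M)^{-1}(x+u)\|\le\frac32\max\{\varepsilon,\sigma(x)\}\Big(\frac{\|x\|}{\varepsilon}\Big)^{1/3}.\tag{7}$$

*In particular, (3) holds if $T$ is $\varepsilon$-premonotone.*

*Proof.* Put $S(x)=\varepsilon^{2/3}\|x\|^{-2/3}x$ for $x\neq0$, and $S(0)=0$. We claim that, if $a=\|x\|\ge b=\|y\|$ and $a>0$, then

$$\langle S(x)-S(y),x-y\rangle\ge\frac{\varepsilon^{2/3}}{3a^{2/3}}\|x-y\|^2.\tag{8}$$

For fixed $a,b$, both sides are affine in $\langle x,y\rangle\in[-ab,ab]$. At the two endpoints, (8) follows from

$$a\mp b=(a^{1/3}\mp b^{1/3})(a^{2/3}\pm a^{1/3}b^{1/3}+b^{2/3})\le3a^{2/3}(a^{1/3}\mp b^{1/3}).$$

This proves the claim.

Let $A(x)=\max\{\varepsilon,\sigma(x)\}(\|x\|/\varepsilon)^{1/3}$, so that $\|S(x)\|\le A(x)$. Take $(x,u),(y,v)\in T$ with $x\ne y$ and $\|x\|\ge\|y\|$. By (1) and (8),

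$$\langle u+S(x)-v-S(y),x-y\rangle\ge\min_{d\ge0}\Big\{\frac{\varepsilon^{2/3}d^2}{3\|x\|^{2/3}}-\sigma(x)d\Big\}\ge-\frac34A(x)^2.$$

Hence $T+S$ satisfies (5) with $w=\frac34A^2$. Let $M$ be given by Theorem 2.1 for $T+S$.

For $(x,u)\in T$, let $(y,m)\in M$ satisfy $y+m=x+u$, and put $d=\|x-y\|=\|u-m\|$. Then

$$-\tfrac34A(x)^2\le\langle u+S(x)-m,x-y\rangle\le-d^2+A(x)d,$$

which gives $d\le\frac32A(x)$. $\square$

Note that (7) also compares the resolvent $(I+T)^{-1}$, which may be point-to-set, with the firmly nonexpansive map $(I+M)^{-1}$. For maximal operators in finite dimension, the approximation works in both directions.

**Corollary 3.2.** *Let $\varepsilon>0$, and let $T$ be maximal among the $\varepsilon$-premonotone operators in $\mathbb R^n$. Then the operator $M$ of Theorem 3.1 satisfies, besides (3),*

$$\operatorname{dist}((y,m),T)\le2\varepsilon^{2/3}\|y\|^{1/3}+3\varepsilon\qquad\forall\,(y,m)\in M.$$

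*Proof.* We first check that $T+I$ is onto. This is a surjectivity property of the type studied in [9], and we prove it by the usual Knaster–Kuratowski–Mazurkiewicz argument. After translating the values of $T$, it suffices to find $x$ with $(x,-x)\in T$. By maximality, any common point of the compact sets

$$C_{(y,v)}=\{x:\langle x+v,x-y\rangle\le\varepsilon\|x-y\|\},\qquad(y,v)\in T,$$

will do. If $(y_i,v_i)\in T$ and $x=\sum_i\lambda_iy_i$ is a finite convex combination, then

$$\sum_i\lambda_i\langle x+v_i,x-y_i\rangle=-\frac12\sum_{i,j}\lambda_i\lambda_j\langle v_i-v_j,y_i-y_j\rangle\le\varepsilon\sum_i\lambda_i\|x-y_i\|.$$

So $x\in C_{(y_i,v_i)}$ for some $i$ with $\lambda_i>0$. The KKM lemma, applied on the simplex of coefficients, gives the finite intersection property, and compactness gives a common point.

Given $(y,m)\in M$, we can now take $(x,u)\in T$ with $x+u=y+m$. By (7), $d=\|x-y\|$ satisfies

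$$d\le\tfrac32\varepsilon^{2/3}(\|y\|+d)^{1/3}\le2\varepsilon^{2/3}\max\{\|y\|,d\}^{1/3}.$$

Thus $d\le2\varepsilon^{2/3}\|y\|^{1/3}$ or $d\le2^{3/2}\varepsilon$. $\square$

We show next that a single operator attains the order of (3) at all large scales.

**Theorem 3.3.** *Let $\dim H\ge2$ and $\varepsilon>0$. There is an $\varepsilon$-premonotone $T$ with the following property. For every monotone $M$ and every $R\ge7\varepsilon$, some $(x,u)\in T$ satisfies*

$$\|x\|\le R,\qquad\operatorname{dist}((x,u),M)\ge\tfrac1{21}\,\varepsilon^{2/3}R^{1/3}.$$

*Proof.* The dilation $(x,u)\mapsto(\lambda x,\lambda u)$ multiplies $\varepsilon$, $R$ and all distances by $\lambda$, so we may take $\varepsilon=4/3$. Let $e_1,e_2$ be orthonormal, and let $T$ consist of the points $(x_j,u_j)$, $j\ge1$, where

$$x_j=j^3e_1+(-1)^jj\,e_2,\qquad u_j=-(-1)^jj\,e_2.$$

For $i\ne j$,

$$\langle u_i-u_j,x_i-x_j\rangle\ge-(i+j)^2\ge-\tfrac43|i^3-j^3|\ge-\tfrac43\|x_i-x_j\|.$$

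Fix an integer $N\ge1$. Suppose that for each $j\in\{N,\dots,2N\}$ there is $(y_j,m_j)\in M$ with $\|y_j-x_j\|<N/4$ and $\|m_j-u_j\|<N/4$. For $N\le j<2N$, the vectors $y_{j+1}-y_j$ and $m_{j+1}-m_j$ have the following properties.

(i) Their $e_2$-coordinates have opposite signs, and absolute values at least $2j+1-N/2\ge\frac34(2j+1)$.

(ii) Their components orthogonal to $e_1,e_2$ have inner product at most $N^2/4\le\frac1{16}(2j+1)^2$.

(iii) The $e_1$-coordinate of $y_{j+1}-y_j$ is within $N/2$ of $3j^2+3j+1$, so it lies in $(0,(2j+1)^2]$.

Monotonicity of $M$ therefore gives $\langle m_{j+1}-m_j,e_1\rangle\ge\frac9{16}-\frac1{16}=\frac12$. Summing, we get $\langle m_{2N}-m_N,e_1\rangle\ge N/2$. This is impossible, because $|\langle m_j,e_1\rangle|<N/4$.

Hence some $j\le2N$ satisfies $\operatorname{dist}((x_j,u_j),M)\ge N/4$, and $\|x_j\|\le9N^3$. Since $R>9$, we can take the largest $N\ge1$ with $9N^3\le R$. Then $R<72N^3$, and so $N/4\ge\frac1{21}(4/3)^{2/3}R^{1/3}$. $\square$

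**Remark 3.4.** In [2], an operator is called maximal premonotone if it has no proper premonotone extension with the same least admissible function $\sigma$. An operator which is maximal among the $\varepsilon$-premonotone ones has this property. By Zorn's lemma, the operator of Theorem 3.3 has such an extension. By (2), that extension contains no maximal monotone operator.

## 4. Distance between the values

Closeness of the graphs does not imply closeness of $T(x)$ and $M(x)$, since monotone operators can jump. In this section we compare the values in the integral sense.

Let $H=\mathbb R^n$ and $Q=[-1,1]^n$, and write $\|\cdot\|_p$ for the norm of $L^p(Q)$. Fix $q\in[2,\infty]$ and define $r\in[1,2]$ by

$$\frac1r=\frac12+\frac1q.$$

Unless otherwise stated, $c$ and $C$ are positive constants which depend only on $n,p,q$.

**Definition 4.1.** Let $T$ have its domain in $Q$. We denote by $\Delta_p(T)$ the infimum of $\|\rho\|_p$ over all measurable $\rho:Q\to\mathbb R_+$ for which there is a maximal monotone $M$ with

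$$T(x)\subset M(x)+\rho(x)B\qquad\forall\,x\in Q.$$

We denote by $D_{p,q}(\varepsilon)$ the supremum of $\Delta_p(T)$ over all $T\subset Q\times B$ which are $\sigma$-premonotone for some measurable $\sigma$ with $\|\sigma\|_q\le\varepsilon$.

**Theorem 4.2.** *Let $n\ge2$, $1\le p\le\infty$ and $2\le q\le\infty$, and let $\theta$ be as in (4). Then*

$$c\,\varepsilon^\theta\le D_{p,q}(\varepsilon)\le C\,\varepsilon^\theta\qquad\forall\,\varepsilon\in(0,1].$$

We prove the upper bound here and the lower bound in Section 5. In view of (6), we need to estimate the size of an enlargement whose parameter varies with the point. The closest earlier result known to us is due to Carlier, Delalande and Mérigot [7], who bound integrals of powers of $\operatorname{diam}\partial\varphi(x+tB)$ for a Lipschitz convex function $\varphi$. Our argument starts in dimension one.

**Lemma 4.3.** *Let $f:\mathbb R\to[-K,K]$ be nondecreasing and let $\tau>0$. Let $h$ be a positive measurable function on a measurable set $E\subset\mathbb R$ such that*

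$$t\,\big(f(x)+h(x)-f(x+t)\big)\le\tau\,h(x)^{2-r}\qquad\forall\,x\in E,\ t>0.\tag{9}$$

*Then $\int_Eh^r\le32K\tau$.*

*Proof.* For $v\in\mathbb R$, put

$$E_v=\{x\in E:\ f(x)<v<f(x)+h(x)/2\}.$$

Suppose that $E_v\neq\emptyset$, and let $a=\sup\{y:f(y)\le v\}$. Each $x\in E_v$ satisfies $x\le a$. For $0<t<a-x$ we have $f(x+t)\le v$, so (9) gives $th(x)/2\le\tau h(x)^{2-r}$. Therefore

$$(a-x)\,h(x)^{r-1}\le2\tau.$$

In particular $a$ is finite, which forces $-K<v<K$.

Since $f$ is nondecreasing and $r\ge1$, every $x\in E_v$ satisfies

$$\int_{E_v\cap[x,\infty)}(v-f)^{r-1}\le(a-x)(v-f(x))^{r-1}\le(a-x)\,h(x)^{r-1}\le2\tau.$$

Letting $x$ tend to $\inf E_v$, we get the same bound for the integral over $E_v$. By Tonelli's theorem,

$$\int_E\frac{(h/2)^r}{r}=\int_{-K}^K\int_{E_v}(v-f(x))^{r-1}\,dx\,dv\le4K\tau.$$

The result follows because $r2^r\le8$. $\square$

**Proposition 4.4.** *Let $M$ be maximal monotone in $\mathbb R^n$ with range in $KB$, and let $m(x)$ be the element of least norm of $M(x)$. For every measurable $w:Q\to\mathbb R_+$ there is a measurable $\rho:Q\to\mathbb R_+$ such that*

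$$M^{w(x)}(x)\subset m(x)+\rho(x)B\quad\forall\,x\in Q,\qquad\|\rho\|_r\le C\,\|\sqrt w\|_q,$$

*where $C$ depends only on $n$ and $K$.*

*Proof.* The map $m$ is defined everywhere by (C). It is Borel, being the pointwise limit of the Yosida approximations of $M$ (see [4]). For $e\in\{\pm e_1,\dots,\pm e_n\}$ and $x\in Q$, define

$$h_e(x)=\inf_{t>0}\Big\{\langle m(x+te)-m(x),e\rangle+\frac{w(x)}t\Big\}.$$

The first term is nonnegative and nondecreasing in $t$. So $h_e\ge0$, and the infimum can be restricted to rational $t$, which shows that $h_e$ is measurable.

If $u\in M^{w(x)}(x)$, then testing with the points $(x+te,m(x+te))$ gives $\langle u-m(x),e\rangle\le h_e(x)$. Hence the inclusion holds with $\rho=\sum_eh_e$.

Fix $e$ and $\tau>0$, and let

$$E=\{x\in Q:\ h_e(x)>0,\ w(x)\le\tau h_e(x)^{2-r}\}.$$

On almost every line with direction $e$, Lemma 4.3 applies to $f=\langle m,e\rangle$ and $h=h_e$. By Fubini's theorem, $\int_Eh_e^r\le2^{n+4}K\tau$.

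If $q=\infty$, then $r=2$, and for $\tau>\|w\|_\infty$ the function $h_e$ vanishes almost everywhere outside $E$. This proves the estimate in that case.

If $q<\infty$, then $r/(2-r)=q/2$, so $h_e^r\le(w/\tau)^{q/2}$ outside $E$. Thus

$$\|h_e\|_r^r\le2^{n+4}K\tau+\tau^{-q/2}\|\sqrt w\|_q^q.$$

We may assume that $\|\sqrt w\|_q<\infty$. Letting $\tau$ decrease to $\|\sqrt w\|_q^r$, we obtain $\|h_e\|_r^r\le(2^{n+4}K+1)\|\sqrt w\|_q^r$. $\square$

**Corollary 4.5.** *Let $T\subset Q\times B$ and $0<\delta\le1$. If $T+\delta I$ satisfies (5) with a measurable $w:Q\to\mathbb R_+$, then, for $1\le p<\infty$,*

$$\Delta_p(T)\le C\Big(\delta+\|\sqrt w\|_q^{\min\{1,\,r/p\}}\Big).$$

*Proof.* Apply Theorem 2.1 to $T+\delta I$ with $K=2+\sqrt n$, and take $m$ and $\rho$ from Proposition 4.4. For $(x,u)\in T$, both $u+\delta x$ and $m(x)$ lie in $KB$. Hence

$$\|u-m(x)\|\le\delta\sqrt n+\min\{\rho(x),2K\}.$$

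If $p\le r$, we conclude by Hölder's inequality. If $p>r$, we use $\min\{\rho,2K\}^p\le(2K)^{p-r}\rho^r$. $\square$

*Proof of the upper bound in Theorem 4.2.* For $p=\infty$, take $M=0$. For $p<\infty$, Corollaries 2.3 and 4.5 give

$$\Delta_p(T)\le C\Big(\delta+\big(\varepsilon/\sqrt\delta\,\big)^{\min\{1,\,r/p\}}\Big).$$

We have $\theta=2/3$ for $p\le r$, and $\theta=(p/r+1/2)^{-1}$ for $p>r$. In both cases the choice $\delta=\varepsilon^\theta$ makes the two terms equal. $\square$

## 5. Some extremal premonotone operators

In this section we show that the exponents in Theorem 4.2 are attained by point-to-point Lipschitz operators defined on all of $Q$.

Take an integer $N\ge2$ and numbers $0<t\le\mu\le1/4$. Define

$$W(\xi)=\begin{cases}t\sin^2(2\pi N\xi)&\text{if }|\xi|\le1/2,\\0&\text{otherwise,}\end{cases}\qquad g(z)=\max\{-1,\min\{1,z/\mu\}\},$$

and

$$T(x)=g\big(x_2-2W(x_1)\big)\,e_2,\qquad x\in Q.\tag{10}$$

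The function $W$ has a Lipschitz derivative, and

$$0\le W\le t,\qquad|W'|\le2\pi Nt,\qquad|W''|\le8\pi^2N^2t,\qquad\int(W')^2=2\pi^2N^2t^2.\tag{11}$$

**Lemma 5.1.** *The operator (10) satisfies*

$$\langle T(x)-T(y),x-y\rangle\ge-\frac{t^2}{\mu}\min\{1,(2\pi N\|x-y\|)^2\}.\tag{12}$$

*It is $\sigma$-premonotone, with $\sigma(x)=2\pi Nt^2/\mu$ if $|x_2|<3\mu$, and $\sigma(x)=0$ otherwise.*

*Proof.* Let $\alpha=\langle T(x)-T(y),e_2\rangle$ and $\beta=W(x_1)-W(y_1)$. Since $g$ is nondecreasing and $\mu^{-1}$-Lipschitz, we have $\alpha(x_2-y_2-2\beta)\ge\mu\alpha^2$. Hence

$$\alpha(x_2-y_2)\ge\mu\alpha^2+2\alpha\beta\ge-\beta^2/\mu,$$

and (12) follows from (11). As $\min\{1,a^2\}\le a$ for $a\ge0$, this proves (1) when $|x_2|,|y_2|<3\mu$.

If $x_2\ge3\mu$, then $T(x)=e_2$. In that case either $y_2\ge3\mu$ and $\alpha=0$, or $y_2<x_2$ and $\alpha\ge0$. So $\alpha(x_2-y_2)\ge0$. The remaining cases are symmetric. $\square$

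To bound $\Delta_p(T)$ from below, we separate $T$ from the monotone maps by a linear functional, obtained by integrating the monotonicity inequality along a family of curves. General functionals with a sign on the cone of monotone maps are described by Cavalletti and Westdickenberg [8]. As usual, $p'$ is the exponent conjugate to $p$.

**Proposition 5.2.** *Let $T$ be given by (10).*

(a) *If $\mu=1/4$ and $t=N^{-2}$, then $\Delta_p(T)\ge cN^{-2}$ for $1\le p\le\infty$.*

(b) *If $1<p\le\infty$, $N\ge2p'$ and $\mu=t=N^{-2p'}$, then $\Delta_p(T)\ge c\,t^{1/p}$.*

*Proof.* Let $M$ and $\rho$ be as in Definition 4.1, and choose $m(x)\in M(x)$ with $\|T(x)-m(x)\|\le\rho(x)$. For fixed $x_3,\dots,x_n$, the first two components of $m$ form a monotone map of $(x_1,x_2)$. By Fubini's theorem, it suffices to treat a monotone map $m$ on the square $[-1,1]^2$. Such a map is measurable and locally bounded in the open square (see [1]).

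In case (a), put $\psi\equiv\mu$. In case (b), put $k=2p'\ge2$ and

$$\psi(\xi)=\mu+\zeta^k,\qquad\text{where }\zeta=\max\{|\xi|-1/2,0\}.$$

Consider the curves

$$\gamma_b(\xi)=\big(\xi,\ b\psi(\xi)+W(\xi)\big),\qquad|\xi|\le1,\quad0\le b\le1.$$

Their second coordinates lie in $[0,3/4]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(-1,1)$ and equal to $1$ on $[-3/4,3/4]$. Define

$$L(F)=\int_0^1\!\!\int_{-1}^1\big\langle F(\gamma_b),(\chi\gamma_b')'\big\rangle\,d\xi\,db.$$

The map $(\xi,b)\mapsto\gamma_b(\xi)$ is injective, with Jacobian $\psi$. Hence $L(F)=\int\langle F,f\rangle\,dx$, where $f(\gamma_b)=(\chi\gamma_b')'/\psi$ and $f=0$ off the curves. The field $f$ is bounded and has compact support in the open square.

For locally Lipschitz $F$, integration by parts gives

$$L(F)=-\int_0^1\!\!\int_{-1}^1\chi\,\big\langle(F\circ\gamma_b)',\gamma_b'\big\rangle\,d\xi\,db,\tag{13}$$

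which is nonpositive if $F$ is monotone. The mollifications of $m$ are smooth and monotone on slightly smaller squares, and they converge to $m$ locally in $L^1$. So $L(m)\le0$, and

$$L(T)\le L(T-m)\le\|\rho\|_p\,\|f\|_{p'}.\tag{14}$$

We compute $L(T)$ from (13). For $|\xi|\le1/2$ we have $T(\gamma_b)=(b-W/\mu)e_2$ and $\gamma_b'=(1,W')$. By (11), this range of $\xi$ contributes

$$\frac1\mu\int(W')^2=\frac{2\pi^2N^2t^2}{\mu}.\tag{15}$$

*Case* (a). For $|\xi|>1/2$ the function $T\circ\gamma_b$ is constant, so $L(T)=8\pi^2N^{-2}$. Moreover $\|f\|_\infty\le C$ by (11). The result follows from (14).

*Case* (b). On each of the two intervals where $|\xi|>1/2$, we have $T(\gamma_b)=g(b\psi)e_2$ and $\gamma_b'=(1,b\psi')$. On each of them, the function $g(b\psi)$ has total variation at most $1$, and it is constant where $b\psi\ge t$. Where $b\psi<t$, we have

$$b|\psi'|=k\,b^{1/k}(b\zeta^k)^{1-1/k}\le k\,t^{1-1/k}=kNt.$$

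Together with (15) and $N\ge k$, this gives

$$L(T)\ge2\pi^2N^2t-2kNt\ge N^2t=t^{1/p}.$$

By (14), it remains to bound

$$\|f\|_{p'}^{p'}=\int_0^1\!\!\int_{-1}^1\|\chi'\gamma_b'+\chi\gamma_b''\|^{p'}\psi^{1-p'}\,d\xi\,db$$

independently of $N$. Where $\chi'\ne0$ we have $\psi\ge4^{-k}$ and $\|\gamma_b'\|\le1+k$, which takes care of the term $\chi'\gamma_b'$. For the other term,

$$\|\gamma_b''\|^{p'}\psi^{1-p'}\le\begin{cases}C\,(N^2t)^{p'}t^{1-p'}=C&\text{if }|\xi|<1/2,\\[2pt] C\,\zeta^{(k-2)p'}\zeta^{k(1-p')}=C&\text{if }|\xi|>1/2,\end{cases}$$

because $t=N^{-2p'}$ and $k=2p'$. $\square$

*Proof of the lower bound in Theorem 4.2.* If $p\le r$, we use the operators of case (a). Lemma 5.1 and Proposition 5.2 give $\|\sigma\|_q\le CN^{-3}$ and $\Delta_p(T)\ge cN^{-2}$.

If $p>r$, then $p>1$ and we use case (b). Put $\beta=\frac1r+\frac1{2p}$, so that $\beta\theta=1/p$. Since $N=t^{-1/(2p')}$, we obtain

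$$\|\sigma\|_q\le CNt^{1+1/q}=Ct^\beta,\qquad\Delta_p(T)\ge c\,t^{\beta\theta}.$$

In both cases there is $a>0$ such that $\|\sigma\|_q\le CN^{-a}$ and $\Delta_p(T)\ge cN^{-a\theta}$ for all admissible $N$. Take the least admissible $N$ with $CN^{-a}\le\varepsilon$. Then $N^{-a}$ is at least a constant multiple of $\varepsilon$, and the bound follows. $\square$

## 6. Other error functions and other spaces

We close with two results which show how the exponents depend on the form of the error and on the norm.

Call $\omega:(0,\infty)\to(0,\infty)$ an *error function* if $\omega(d)$ is nondecreasing, $\omega(d)/d^2$ is nonincreasing and $\omega(1)\le1$. Such a function is continuous, and

$$\omega(\lambda)\min\{1,d^2/\lambda^2\}\le\omega(d)\le\omega(\lambda)\,(1+d^2/\lambda^2)\qquad\forall\,d,\lambda>0.\tag{16}$$

We say that $T$ is *$\omega$-monotone* if $\langle u-v,x-y\rangle\ge-\omega(\|x-y\|)$ for all $(x,u),(y,v)\in T$ with $x\ne y$.

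**Theorem 6.1.** *Let $n\ge2$, $1\le p<\infty$ and $P=\max\{2,p\}$. Given an error function $\omega$, let $\lambda\in(0,1]$ be the unique solution of $\omega(\lambda)=\lambda^{2P'}$. Then*

$$c\,\omega(\lambda)^{1/P}\le\sup\{\Delta_p(T):\ T\subset Q\times B\ \text{is }\omega\text{-monotone}\}\le C\,\omega(\lambda)^{1/P},$$

*where $c$ and $C$ depend only on $n$ and $p$.*

*Proof.* Since $P'>1$, the quotient $\omega(d)/d^{2P'}$ decreases strictly on $(0,1]$ from $+\infty$ to $\omega(1)\le1$. So $\lambda$ is well defined. Put $\delta=\omega(\lambda)/\lambda^2$. Then $\delta\le1$ and $\delta^P=\omega(\lambda)$.

If $T$ is $\omega$-monotone, then by (16) the operator $T+\delta I$ satisfies (5) with $w\equiv\delta^P/2$. Corollary 4.5 with $q=\infty$ gives $\Delta_p(T)\le C\delta$.

For the lower bound, let $N=\lceil2P'/\lambda\rceil$. Take $T$ from Proposition 5.2(a) if $p\le2$, and from Proposition 5.2(b) if $p>2$. In both cases,

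$$t^2/\mu\le4N^{-2P'}\le4\,\omega(\lambda),\qquad\Delta_p(T)\ge cN^{-2P'/P}.$$

Since $N\le C/\lambda$, the last quantity is at least a constant multiple of $\delta$. For the same reason, (12) and (16) give $\langle T(x)-T(y),x-y\rangle\ge-C_1\omega(\|x-y\|)$ for $x\ne y$, with $C_1\ge1$ depending only on $p$. The operator $T/C_1$ is then $\omega$-monotone and gives the lower bound. $\square$

For $\omega(d)=\varepsilon d^\gamma$, with $0<\varepsilon\le1$ and $0\le\gamma\le2$, the exact order is therefore

$$\varepsilon^{\,2/(2P-\gamma(P-1))}.$$

This is $\varepsilon^{1/P}$ for a constant error, $\varepsilon^{2/(P+1)}$ for $\varepsilon$-premonotone operators, and $\varepsilon$ for hypomonotone ones.

Finally, we consider operators $T\subset X\times X^*$, where $X$ is a Banach space. Premonotonicity, enlargements and $\operatorname{dist}$ are defined as before, using the duality product and the two norms. We use the following results, valid for reflexive $X$.

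**(D)** (Martínez-Legaz and Svaiter [13].) Every minimal element of the family of convex functions $X\times X^*\to\mathbb R\cup\{+\infty\}$ which majorize the duality product is the Fitzpatrick function

$$\varphi_M(x,u)=\langle u,x\rangle-\inf_{(y,m)\in M}\langle u-m,x-y\rangle$$

of a maximal monotone operator $M$.

**(E)** (Brøndsted–Rockafellar property; see [6].) If $M$ is maximal monotone and $u\in M^\eta(x)$, then $\operatorname{dist}((x,u),M)\le\sqrt\eta$.

The first assertion of Theorem 2.1 extends to reflexive spaces by (D). Indeed, let $F$ be the convex hull of the function equal to $\langle u,x\rangle+w(x)$ on $T$ and to $+\infty$ elsewhere. For a convex combination $(\bar x,\bar u)=\sum_i\lambda_i(x_i,u_i)$ of points of $T$, (5) gives

$$\sum_i\lambda_i\langle u_i,x_i\rangle-\langle\bar u,\bar x\rangle=\frac12\sum_{i,j}\lambda_i\lambda_j\langle u_i-u_j,x_i-x_j\rangle\ge-\sum_i\lambda_iw(x_i).$$

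So $F$ majorizes the duality product. The infimum of a chain of such convex functions is again one of them. Hence Zorn's lemma and (D) give a maximal monotone $M$ with $\varphi_M\le F$. On $T$, this inequality implies $u\in M^{w(x)}(x)$.

**Theorem 6.2.** *Let $2\le s<\infty$ and $0<\varepsilon\le1$. For every $\varepsilon$-premonotone operator $T$ with domain in the unit ball of $\ell^s$, there is a maximal monotone $M$ such that*

$$\sup_{(x,u)\in T}\operatorname{dist}((x,u),M)\le C\,\varepsilon^{s/(2s-1)}.$$

*There is also such a $T$ for which this supremum is at least $c\,\varepsilon^{s/(2s-1)}$ for every monotone $M$. Here $c,C>0$ depend only on $s$.*

The lower bound uses averaging over the edges of the discrete cube, a standard tool in the study of cotype (compare Ball [3]).

*Proof.* The map $J(x)=(|x_i|^{s-2}x_i)_i$ sends the unit ball of $\ell^s$ into the unit ball of the dual. Summing the corresponding scalar inequality over the coordinates gives

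$$\langle J(x)-J(y),x-y\rangle\ge2^{2-s}\|x-y\|^s.$$

Put $\delta=\varepsilon^{s/(2s-1)}$. Then

$$\sup_{d\ge0}\{\varepsilon d-2^{2-s}\delta d^s\}\le C\varepsilon^{s/(s-1)}\delta^{-1/(s-1)}=C\delta^2.$$

So $T+\delta J$ satisfies (5) with $w\equiv C\delta^2$, and it is contained in $M^{C\delta^2}$ for some maximal monotone $M$. The upper bound follows from (E).

For the lower bound, let $k\ge2$ be an integer. For $a\in\{-1,1\}^k$, put $\pi(a)=\prod_ia_i$ and

$$x_a=\frac{1}{2k^{1/s}}\sum_{i=1}^ka_ie_i+\frac{\pi(a)}k\,e_{k+1},\qquad u_a=-\frac{\pi(a)}k\,e_{k+1}^*.$$

Then $\|x_a\|\le1$. For $a\ne b$ we have $\|x_a-x_b\|\ge k^{-1/s}$ and $\langle u_a-u_b,x_a-x_b\rangle\ge-4k^{-2}$. So the points $(x_a,u_a)$ form a $4k^{1/s-2}$-premonotone operator.

Suppose that the points $(x_a+\alpha_a,u_a+\beta_a)$ belong to a monotone operator, with $\|\alpha_a\|,\|\beta_a\|\le d$. Let $a$ be uniformly distributed, and let $b$ be obtained from $a$ by changing one uniformly chosen coordinate. The pairs $(a,b)$ and $(b,a)$ have the same law, and $\|\mathbb E[x_a-x_b\mid a]\|\le3/k$. Hence

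$$\mathbb E\langle\beta_a-\beta_b,x_a-x_b\rangle=2\,\mathbb E\langle\beta_a,x_a-x_b\rangle\le6d/k.$$

Also, $\langle u_a-u_b,x_a-x_b\rangle=-4/k^2$ and $\|u_a-u_b\|=2/k$. Taking the expectation of the monotonicity inequality, we get

$$0\le-\frac4{k^2}+\frac{10d}k+4d^2.$$

This is false for $d=1/(3k)$. Thus every monotone operator is at distance at least $1/(3k)$ from some $(x_a,u_a)$. It remains to choose the least $k\ge2$ with $4k^{1/s-2}\le\varepsilon$. $\square$
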